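# Proximal minimization with homogeneous distances: a necessary and sufficient condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed, pointed, convex cone with nonempty interior. To minimize a convex function $f$ over a product $K^n$, one may minimize, at the $k$th step,

$$f(x)+\lambda_k^{-1}\sum_{i=1}^n d(x_i,x_i^{k-1})$$

to obtain an interior point $x^k$. We take the step sizes $\lambda_k$ bounded away from zero and infinity. The distance $d$ is $C^2$, convex in its first variable, homogeneous of degree one, and subject to two Hellinger-type bounds. We prove that $f(x^k)$ tends to the infimum, for every $n$, every convex $f$ and every such sequence, if and only if there is a function $h$ for which

$$\nabla h(b)-\nabla h(a)-\nabla_1d(b,a)$$

always lies in the dual cone. When this condition fails we construct, for any prescribed step sizes, a strongly convex $f$ on $K^3$ that is infinitely differentiable except at one boundary point. From an open set of starting vectors the iterates converge to that point, and it is not a minimizer. For $\phi$-divergences it follows that the classical sufficient condition $\phi'(t)\le\phi''(1)\log t$ is also necessary, already in three variables. The log-sigmoid multiplier method, with bounded parameters, can remain infeasible on a convex program with a Lipschitz gradient and three sign constraints. On cones of positive semidefinite matrices of order at least two, the Bures–Wasserstein distance fails, and the only power divergences of order $\alpha\in[-1,2]$ that succeed are the two relative entropies.

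## 1. Introduction

The unknown in an inverse problem is often confined to a cone: an image has nonnegative entries, and a covariance matrix is positive semidefinite. Proximal methods impose such a constraint by adding to the objective function a distance from the previous iterate, chosen to keep the next iterate in the interior. We ask which distances can be relied on for this purpose.

Let $K\subseteq R^J$ be a closed, pointed, convex cone with nonempty interior $D$, and let $K^*=\{w\mid\langle w,c\rangle\ge0\text{ for all }c\in K\}$. A distance $d$ on $D$ is extended to $D^n$ by summing over the $n$ components. At the $k$th step we minimize

$$f(x)+\lambda_k^{-1}d(x,x^{k-1})\tag{1.1}$$

over $D^n$, to obtain $x^k$.

Byrne [6] gave one convergence proof for a large class of sequential methods, called SUMMA, which contains (1.1) when $d$ is a Bregman distance and $\lambda_k=1$. His theorem 9.3 extends the conclusion $f(x^k)\to\inf f$ to distances that have an *induced proximal distance* in the sense of Auslender and Teboulle [2]. This is a function $H\ge0$ with $H(a,a)=0$ and

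$$\langle\nabla_1d(b,a),c-b\rangle\le H(c,a)-H(c,b),\qquad a,b,c\in D.\tag{1.2}$$

We determine how far that theorem can be extended among regular homogeneous distances, those satisfying assumptions 1–3 of section 5. Call $d$ *order-dominated* if there is a differentiable $h:D\to R$ with

$$\nabla h(b)-\nabla h(a)-\nabla_1d(b,a)\in K^*,\qquad a,b\in D.\tag{1.3}$$

In words, the gradient of $d$ lies below that of a Bregman distance, in the order given by $K^*$. This is strictly weaker than (1.2), which in turn follows from the Bregman domination of [6, section 9.2].

Our main result, theorem 6.2, is that for these distances, and for step sizes bounded away from zero and infinity, the method minimizes every convex function if and only if $d$ is order-dominated. The principal part is the counterexample. Without (1.3), the method converges to the wrong point for a single strongly convex function on $K^3$, so no other proof technique and no other choice of auxiliary functions can establish convergence. The function depends on $d$ and on the step sizes.

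We first describe three families of methods. We then prove the two halves of the main theorem and return to each family in turn.

## 2. Entropy-like proximal methods (I)

Let $K=R_+$. Let $\phi$ be convex and $C^2$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. The *$\phi$-divergence* is

$$d(b,a)=a\,\phi(b/a).$$

The convergence theory of Iusem, Svaiter and Teboulle [10] and Teboulle [16] rests on the inequality

$$\phi'(t)\le\phi''(1)\log t,\qquad t>0,\tag{2.1}$$

often together with

$$\phi'(t)\ge\phi''(1)(1-1/t),\qquad t>0.\tag{2.2}$$

When both hold, a multiple of the Kullback–Leibler distance is an induced proximal distance [2].

### 2.1. The power divergences

For real $\alpha$, let

$$\phi_\alpha(t)=\frac{\alpha t+1-\alpha-t^\alpha}{\alpha(1-\alpha)},$$

with limits taken at $\alpha=0$ and $\alpha=1$. The values $\alpha=\frac12,1,2$ give the Hellinger, Kullback–Leibler and Pearson distances.

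### 2.2. An illustration

For the Pearson distance, with $\lambda_k=1$, the iteration reads $x_j^k=x_j^{k-1}(1+s_j^k)$, where $-s^k\in\partial f(x^k)$. Suppose that $(s_1^k,s_2^k)$ alternates between $(0.8,-0.55)$ and $(-0.55,0.8)$. At every step the subgradient indicates that $x_1$ and $x_2$ should be increased together. Nevertheless, each of them is multiplied by $1.8\times0.45=0.81$ every two steps.

It is not clear that such subgradients can come from one convex function. We shall use a third variable as a clock, which converges more slowly than the other two and determines the subgradient that they see.

## 3. Multiplier methods (I)

Consider minimizing a convex $f_0(u)$ subject to convex constraints $f_j(u)\le0$. Let $P$ be $C^2$ on an open interval $I$ containing zero, with $P'>0$, $P''>0$, $P(0)=0$ and $P'(0)=1$. Given positive multipliers $x^{k-1}$, the multiplier method with penalty $P$ takes

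$$u^k\in\operatorname{argmin}_u\Big\{f_0(u)+\lambda_k^{-1}\sum_jx_j^{k-1}P(\lambda_kf_j(u))\Big\},\qquad x_j^k=x_j^{k-1}P'(\lambda_kf_j(u^k)).\tag{3.1}$$

This is the entropy-like method for the dual problem, with $\phi'$ the inverse of $P'$ [10, 14]. Inequality (2.1) becomes

$$P'(r)\ge\exp(P''(0)r),\qquad r\in I.\tag{3.2}$$

The exponential penalty [17] and the modified barrier $-\log(1-r)$ satisfy (3.2). It is violated by the log-sigmoid penalty $2\log((1+e^r)/2)$ of [13], and by every penalty that is quadratic for large positive $r$, such as the one in [3].

## 4. Matrix distances (I)

Let $K$ be the cone of real positive semidefinite matrices of order $M\ge2$. The squared *Bures–Wasserstein distance* is

$$d_B(X,Y)=\operatorname{tr}X+\operatorname{tr}Y-2\operatorname{tr}(Y^{1/2}XY^{1/2})^{1/2}.$$

For $-1\le\alpha\le2$, the *matrix power divergence*, one of the quasi-entropies of Petz [12], is

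$$d_\alpha(X,Y)=\frac{\operatorname{tr}(\alpha X+(1-\alpha)Y-X^\alpha Y^{1-\alpha})}{\alpha(1-\alpha)}.$$

The limiting cases are the relative entropies $d_1(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y)$ and $d_0(X,Y)=d_1(Y,X)$. If $X$ and $Y$ have eigenvalues $x_i,y_j$ and orthonormal eigenvectors $a_i,b_j$, then

$$d_\alpha(X,Y)=\sum_{i,j}\langle a_i,b_j\rangle^2\,y_j\,\phi_\alpha(x_i/y_j).\tag{4.1}$$

## 5. Convergence for order-dominated distances

The following assumptions hold from now on.

**Assumption 1.** The function $d:D\times D\to[0,\infty)$ is $C^2$, with $d(a,a)=0$ and $d(\cdot,a)$ convex for each $a$.

**Assumption 2.** For $t>0$ we have $d(tb,ta)=t\,d(b,a)$.

**Assumption 3.** There are a linear function $m$, positive on $K\setminus\{0\}$, and a constant $\Lambda>0$ such that, for $a,b\in D$ and $\frac12\le t\le1$,

$$d(ta,a)\le\Lambda(1-t)^2m(a),\qquad\big(\sqrt{m(b)}-\sqrt{m(a)}\big)^2\le\Lambda\,d(b,a).$$

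**Assumption 4.** The step sizes satisfy $0<\underline\lambda\le\lambda_k\le\overline\lambda<\infty$.

Assumptions 1–3 and condition (1.3) pass from $K$ to $K^n$ when $d$, $m$ and $h$ are summed over components. For the second bound in assumption 3, use the triangle inequality in $R^n$.

Write $s(b,a)=\nabla_1d(b,a)$ and $G(a)=\nabla_1^2d(a,a)$. Then $s(a,a)=0$, $s(tb,ta)=s(b,a)$ and $G(ta)=G(a)/t$. A *cycle* is a list $a^0,\dots,a^N=a^0$ of points of $D$.

**Lemma 5.1.** *The distance $d$ is order-dominated if and only if*

$$\sum_{i=1}^N\langle s(a^i,a^{i-1}),c\rangle\le0\tag{5.1}$$

*for every cycle and every $c\in D$. Any $h$ satisfying (1.3) is convex and $C^2$, with Hessian $G$, and $\ell(a)=\langle\nabla h(a),a\rangle-h(a)$ is affine.*

**Proof.** Suppose that a real function $V_c$ satisfies

$$V_c(b)-V_c(a)\ge\langle s(b,a),c\rangle,\qquad a,b\in D.\tag{5.2}$$

Exchanging $a$ and $b$ gives $V_c(b)-V_c(a)\le-\langle s(a,b),c\rangle$. As $b\to a$, both bounds equal $\langle G(a)c,b-a\rangle+o(\|b-a\|)$. Therefore $\nabla V_c=Gc$.

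If (1.3) holds, then $V_c=\langle\nabla h,c\rangle$ satisfies (5.2). Summing gives (5.1). Since $D$ spans $R^J$, we also have $\nabla^2h=G$, which is positive semidefinite. For fixed $t$, the vector

$$\nabla h(ta)-\nabla h(a)=(\log t)\,G(a)a$$

has derivative $tG(ta)-G(a)=0$ with respect to $a$. So $\nabla\ell(a)=G(a)a$ is constant.

Conversely, assume (5.1) and fix $a^0$. Let $V_c(b)$ be the supremum of the sums in (5.1) over all finite lists that begin at $a^0$ and end at $b$. It is at most $-\langle s(a^0,b),c\rangle$, and it satisfies (5.2). Choose a basis $c_1,\dots,c_J$ in $D$ and define $V:D\to R^J$ by $\langle V,c_j\rangle=V_{c_j}$. The Jacobian of $V$ is the symmetric matrix $G$, so $V=\nabla h$ for some $h$ on the convex set $D$. For each $c\in D$, the function $V_c-\langle\nabla h,c\rangle$ has zero gradient and is constant. Now (5.2) gives (1.3). □

Condition (1.2) implies (5.1): replace $c$ by $tc$, sum around the cycle, divide by $t$, and let $t\to\infty$.

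Let $f:R^{nJ}\to(-\infty,+\infty]$ be convex and finite somewhere on $D^n$. A *proximal sequence* for $f$ is a sequence in $D^n$ whose terms minimize (1.1). As in [6], the convergence theorem takes the existence of these minimizers as given; in the counterexample we prove that they exist.

Put $s^k=s(x^k,x^{k-1})$. Comparing $x^k$ with $x^k+t(x-x^k)$ and letting $t\downarrow0$, we get

$$\lambda_k\big(f(x^k)-f(x)\big)\le\langle s^k,x-x^k\rangle\quad\text{for all }x.\tag{5.3}$$

With $E_k=\langle s^k,x^k-x^{k-1}\rangle$, this and the convexity of $d$ give

$$0\le d(x^k,x^{k-1})\le E_k\le\lambda_k\big(f(x^{k-1})-f(x^k)\big).\tag{5.4}$$

**Theorem 5.1.** *If $d$ is order-dominated, then $f(x^k)$ decreases to $\inf_{K^n}f$ along every proximal sequence.*

**Proof.** We may take $n=1$. Suppose that $f(x^k)\ge f(z)+\delta$ for all $k$, with $z\in K$ and $\delta>0$. By moving $z$ slightly toward $x^1$ and reducing $\delta$, we may assume that $z\in D$.

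By (5.4), $E=\sum_kE_k$ is finite. Assumption 3 and the Cauchy inequality, applied to the tails of this series, give

$$\sqrt{m(x^k)}\le\sqrt{m(x^0)}+\sum_{i\le k}\sqrt{\Lambda E_i}=o(\sqrt k).$$

Hence $\|x^k\|=o(k)$. From (1.3), the convexity of $h$ and lemma 5.1,

$$\sum_{k\le N}\langle s^k,z\rangle\le\langle\nabla h(x^N)-\nabla h(x^0),z\rangle\le h(z)+\ell(x^N)-\langle\nabla h(x^0),z\rangle=o(N).\tag{5.5}$$

For $0<\epsilon\le\frac12$, convexity gives

$$d\big((1-\epsilon)x^{k-1},x^{k-1}\big)\ge-E_k-\epsilon\langle s^k,x^{k-1}\rangle.$$

It follows that

$$-\langle s^k,x^k\rangle\le-\langle s^k,x^{k-1}\rangle\le\Lambda\epsilon\,m(x^{k-1})+E_k/\epsilon.\tag{5.6}$$

Fix $T>0$ and take $\epsilon=T/N$, with $N\ge2T$. Sum (5.3), with $x=z$, over $k\le N$. From (5.5) and (5.6),

$$N\underline\lambda\delta\le o(N)+\Lambda T\max_{k<N}m(x^k)+NE/T.$$

Dividing by $N$ and letting $N\to\infty$ gives $\underline\lambda\delta\le E/T$. This is false for large $T$. □

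## 6. Failure without order-domination

In this section $d$ is not order-dominated. Fix a unit vector $e\in D$ and let

$$\sigma(t)=\langle s(te,e),e\rangle,\qquad\kappa=\sigma'(1).$$

Since $\sigma$ is the derivative of $t\mapsto d(te,e)$, assumption 3 gives $\kappa>0$. We need nothing else from that assumption here.

### 6.1. A periodic sequence

Lemma 5.1 provides a cycle along which $\langle s,c\rangle$ is positive on average. With a second copy of $K$ we can make it positive at every step.

**Lemma 6.1.** *There are a periodic sequence $\{p^k\}$ in $D^2$, a unit vector $z\in D^2$, and numbers $\theta\in(0,1)$ and $\delta>0$, such that the vectors $v^k=s(\theta p^k,p^{k-1})$ satisfy $\langle v^k,z\rangle\ge\delta$ for all $k$.*

**Proof.** Take a cycle and a vector $c\in D$ for which the numbers $\beta_i=\langle s(a^i,a^{i-1}),c\rangle$ have mean $\bar\beta>0$. For $\epsilon>0$ put

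$$b^0=e,\qquad b^i=\exp\big(\epsilon(\bar\beta-\beta_i)\big)\,b^{i-1}.$$

Then $b^N=b^0$, so $p^i=(a^i,b^i)$ extends periodically. We have

$$\big\langle s(p^i,p^{i-1}),(\epsilon\kappa c,e)\big\rangle=\epsilon\kappa\beta_i+\sigma\big(\exp(\epsilon(\bar\beta-\beta_i))\big)=\epsilon\kappa\bar\beta+o(\epsilon).$$

Fix $\epsilon$ so small that these $N$ numbers are positive, and normalize $(\epsilon\kappa c,e)$ to get $z$. By continuity, every $\theta<1$ close enough to one will serve. □

### 6.2. The clock

Choose $\gamma>0$ with $\theta(1+\gamma\overline\lambda)^3\le1$, and put $\mu=\kappa\gamma/4$. For a small $\rho_0\in(0,1)$, to be fixed in lemma 6.2, define

$$\rho_k=\frac{\rho_{k-1}}{1+\gamma\lambda_k},\qquad\omega_k=\rho_0^3\theta^k.$$

Then $\rho_k\to0$ geometrically, and $\omega_k\le\rho_k^3$. We write points of $R^{3J}$ as $x=(p,w)$, with $p\in R^{2J}$. The iterates will follow the points

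$$\xi^k=\big(\omega_kp^k,(1+\rho_k)e\big)\in D^3,$$

which converge to the boundary point $x^*=(0,e)$.

Below, the constants in $O(\cdot)$ do not depend on $\rho_0$ or on the indices. A term written $o(\cdot)$ is small relative to its argument as $\rho_0\to0$, uniformly in the indices.

By homogeneity,

$$\bar s^k:=s(\xi^k,\xi^{k-1})=\big(v^k,s(t_ke,e)\big),\qquad t_k=1-\frac{\gamma\lambda_k\rho_k}{1+\rho_{k-1}}.$$

Let $y^k=-\bar s^k/\lambda_k-2\mu(\xi^k-x^*)$. Since $s(t_ke,e)=O(\rho_k)$ and $\sigma(t_k)=-4\mu\lambda_k\rho_k+o(\rho_k)$, we have

$$y^k=(-v^k/\lambda_k,0)+O(\rho_k),\qquad\langle y^k,(0,e)\rangle=2\mu\rho_k+o(\rho_k).\tag{6.1}$$

For $k\ge0$, choose closed balls $B_k\subset D^3$, with centers $\xi^k$ and radii $0<r_k\le\omega_k$, such that

$$\|s(b,a)-\bar s^k\|\le\tfrac12\lambda_k\omega_k\quad\text{for }b\in B_k,\ a\in B_{k-1},\ k\ge1.\tag{6.2}$$

This is possible because $s$ is continuous and each radius occurs in at most two of these conditions.

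Let $W$ be the compact set of cluster points of $\{v^k/\lambda_k\}$. Divide the positive integers into consecutive finite blocks so that, for every $v\in W$, the $i$th block contains a $k$ with $\|v^k/\lambda_k-v\|\le i^{-2}$. Put $\eta_k=1/i$ on the $i$th block. For $k\ge1$ define

$$A_k(x)=\mu\rho_k^2+\langle y^k,x-\xi^k\rangle+\omega_k\Big(\sqrt{\|x-\xi^k\|^2+r_k^2/16}-\frac{r_k}4\Big)+\eta_k\|x-\xi^k\|^4.$$

Each $A_k$ is convex and $C^\infty$. Its third term lies between $0$ and $\omega_k\|x-\xi^k\|$, and is at least $\frac34\omega_kr_k$ on the boundary of $B_k$. This term will trap the iterates. The fourth term will give smoothness away from $x^*$.

**Lemma 6.2.** *For all sufficiently small $\rho_0$,*

$$A_j(\xi^k)+\omega_j\le A_k(\xi^k)=\mu\rho_k^2\qquad(j\ne k),\tag{6.3}$$

$$A_k(tz,e)+\omega_k\le-\frac{\delta t}{2\overline\lambda}+8t^4\qquad(t\ge0).\tag{6.4}$$

**Proof.** Let $j\ne k$ and $\rho=\max(\rho_j,\rho_k)$. Then

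$$|\rho_k-\rho_j|\ge\frac{\gamma\underline\lambda}{1+\gamma\underline\lambda}\,\rho,\qquad\xi^k-\xi^j=(\rho_k-\rho_j)(0,e)+O(\rho^3).$$

From (6.1),

$$A_j(\xi^k)+\omega_j=\mu\rho_j^2+2\mu\rho_j(\rho_k-\rho_j)+o(\rho^2)=\mu\rho_k^2-\mu(\rho_k-\rho_j)^2+o(\rho^2).$$

This proves (6.3).

Next, write $(tz,e)-\xi^k=(x^*-\xi^k)+t(z,0)$ and use $\|a+b\|^4\le8\|a\|^4+8\|b\|^4$. By (6.1) and lemma 6.1,

$$A_k(tz,e)+\omega_k\le-\mu\rho_k^2+o(\rho_k^2)+t\big(-\delta/\overline\lambda+O(\rho_k)\big)+8t^4,$$

with error terms independent of $t$. This proves (6.4). □

Fix such a $\rho_0$. From (6.1) we also have, uniformly on each bounded set,

$$A_k(x)=-\langle v^k/\lambda_k,p\rangle+\eta_k\|x-x^*\|^4+O(\rho_k).\tag{6.5}$$

### 6.3. The objective function

We smooth the maximum of the $A_k$ by a standard implicit device. Let $\chi$ be convex and $C^\infty$, with $\chi=0$ on $(-\infty,-1]$, $\chi'>0$ on $(-1,\infty)$ and $\chi(0)=1$. Define

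$$\Phi(x,t)=\sum_{k\ge1}\chi\Big(\frac{A_k(x)-t}{\omega_k}\Big),\qquad F(x)=\inf\{t\mid\Phi(x,t)\le1\}.$$

The function $\Phi$ is jointly convex, so $F$ is convex. If $t<A_k(x)$, the $k$th term exceeds one; if $t\ge A_k(x)+\omega_k$, it vanishes. Therefore

$$\sup_kA_k\le F\le\sup_k(A_k+\omega_k).\tag{6.6}$$

By (6.5), $F$ is finite, and hence continuous. By (6.3), $\Phi(\xi^k,\mu\rho_k^2)=1$, so

$$F(\xi^k)=A_k(\xi^k)=\mu\rho_k^2.\tag{6.7}$$

**Lemma 6.3.** *The function $F$ is $C^\infty$ on $R^{3J}\setminus\{x^*\}$.*

**Proof.** Let $x=(p,w)\ne x^*$ and $L(p)=\max_{v\in W}\langle-v,p\rangle$. In the $i$th block, choose $k$ with $v^k/\lambda_k$ within $i^{-2}$ of a maximizing $v$. Since $k\ge i$, equation (6.5) gives

$$A_k(x)\ge L(p)-i^{-2}\|p\|+i^{-1}\|x-x^*\|^4-O(\rho_i).$$

Taking $i$ large shows that $F(x)>L(p)$.

On the other hand, (6.5) shows that $\max(A_k+\omega_k-L,0)\to0$, uniformly on bounded sets. So all but finitely many terms of $\Phi$ vanish on a neighborhood of $(x,F(x))$, and $\Phi$ is $C^\infty$ there. By continuity $\Phi(x,F(x))=1$. Some term is then nonzero, so $\partial\Phi/\partial t<0$ at this point. The implicit function theorem completes the proof. □

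Our objective function is

$$f(x)=F(x)+\mu\|x-x^*\|^2.$$

**Theorem 6.1.** *Let assumptions 1–4 hold, and suppose that $d$ is not order-dominated. The function $f:R^{3J}\to R$ just constructed is strongly convex, and is $C^\infty$ except at the boundary point $x^*$ of $K^3$. For every $x^0$ in the ball $B_0$, the proximal sequence exists, is unique, and converges to $x^*$. However, $f(x^*)>\min_{K^3}f$.*

**Proof.** Let $a\in B_{k-1}$, and let $x$ be on the boundary of $B_k$. From (6.6), (6.7) and the definition of $y^k$,

$$f(x)\ge f(\xi^k)-\lambda_k^{-1}\langle\bar s^k,x-\xi^k\rangle+\tfrac34\omega_kr_k.$$

From the convexity of $d$ and (6.2),

$$\lambda_k^{-1}d(x,a)\ge\lambda_k^{-1}d(\xi^k,a)+\lambda_k^{-1}\langle\bar s^k,x-\xi^k\rangle-\tfrac12\omega_kr_k.$$

Thus the strongly convex function $f+\lambda_k^{-1}d(\cdot,a)$ is larger on the boundary of $B_k$ than at its center. It has a unique minimizer over $D^3$, and this lies in $B_k$. By induction $x^k\in B_k$ for all $k$, so $x^k\to x^*$.

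By (6.7) and continuity, $f(x^*)=0$. By (6.4) and (6.6),

$$f(tz,e)\le-\frac{\delta t}{2\overline\lambda}+8t^4+\mu t^2,$$

which is negative for small $t>0$. The points $(tz,e)$ lie in $D^3$. □

By (6.2), these sequences also satisfy

$$s^k=(v^k,0)+O(\rho_k).\tag{6.8}$$

Theorems 5.1 and 6.1 together give our main result.

**Theorem 6.2.** *Under assumptions 1–4 the following are equivalent.*

*(a) The distance $d$ is order-dominated.*

*(b) For every $n$, every convex $f$ finite somewhere on $D^n$, and every proximal sequence, $f(x^k)\to\inf_{K^n}f$.*

*(c) The same holds for $n=3$ and every real-valued strongly convex $f$ that is $C^\infty$ away from one boundary point of $K^3$.*

## 7. Entropy-like proximal methods (II)

A $\phi$-divergence satisfies assumptions 1–3 with $m(a)=a$. Indeed, $\phi(t)=O((t-1)^2)$ on $[\frac12,1]$, while convexity and $\phi''(1)>0$ give, for some $C>0$,

$$\phi(t)\ge C\min\{(t-1)^2,|t-1|\}\ge C(\sqrt t-1)^2.$$

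By lemma 5.1, any $h$ in (1.3) has $h''(a)=\phi''(1)/a$. So (1.3) is exactly (2.1).

**Corollary 7.1.** *Under assumption 4, the entropy-like proximal method minimizes every convex function, in the sense of theorem 6.2(b), if and only if $\phi'(t)\le\phi''(1)\log t$ for all $t>0$. If this inequality fails at a single $t$, then theorem 6.1 applies on $R_+^3$.*

For $t\ne1$, the derivative $\phi_\alpha'(t)=\int_1^t\tau^{\alpha-2}d\tau$ is strictly increasing in $\alpha$. The power divergences therefore succeed precisely when $\alpha\le1$.

Consider the cycle that jumps from $1$ to $t$ and returns in $N$ steps of ratio $t^{-1/N}$. Summing (1.2) around it, and letting $c\to0$ and then $N\to\infty$, gives $t\phi'(t)\ge\phi''(1)(t-1)$. This is (2.2), and it fails for $\alpha<0$. Those power divergences are thus order-dominated but have no induced proximal distance.

The next result shows that the number of variables in our example cannot be reduced, and that its singular point cannot be removed.

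**Proposition 7.1.** *Let $d$ be any $\phi$-divergence, let $f:R^n\to R$ be convex, and let $\{x^k\}$ be a bounded proximal sequence. If $n\le2$, or if $f$ is differentiable everywhere, then $f(x^k)\to\inf_{R_+^n}f$.*

**Proof.** By (5.4) and assumption 3, $x^k-x^{k-1}\to0$. So the set $\Omega$ of cluster points is compact and connected, and $f$ equals $f_\infty=\lim f(x^k)$ on it. The $s^k$ are bounded, because $-s^k/\lambda_k\in\partial f(x^k)$. Also, $s_j^k=\phi'(x_j^k/x_j^{k-1})$ tends to zero along any subsequence on which $x_j^k$ stays away from zero. Hence $s_j^kx_j^k\to0$.

Suppose that $f(z)<f_\infty$ for some $z\ge0$; we may take $z$ positive. By (5.3) there is $\delta>0$ with

$$\langle s^k,z\rangle\ge\delta\quad\text{for all large }k.\tag{7.1}$$

No index $j$ can have $\liminf s_j^k>0$, since $x_j^k$ would then grow geometrically. This settles the case $n=1$.

Let $f$ be differentiable. At each $x\in\Omega$, the gradient vanishes on the support of $x$. If $x'\in\Omega$ has the same support, then $f(x')=f(x)+\langle\nabla f(x),x'-x\rangle$, and convexity gives $\nabla f(x')=\nabla f(x)$. The continuous map $\nabla f$ therefore takes finitely many values on $\Omega$, and so only one. Consequently $s^k/\lambda_k$ converges. By (7.1) its limit has a positive entry, a contradiction.

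Let $n=2$. By (7.1), $\Omega$ contains no positive vector. If $0\notin\Omega$, then $\Omega$ lies in one open half-axis, say the first. Then $s_1^k\to0$ and $\liminf s_2^k>0$, a contradiction.

If $0\in\Omega$, then $f(0)\le f(x^k)$, and (5.3) gives $\langle s^k,x^k\rangle\le0$. Let $\nu_k=x_j^k/z_j$ be the smaller of the two ratios, and let $i$ be the other index. For large $k$,

$$0\ge\langle s^k,x^k\rangle=\nu_k\langle s^k,z\rangle+s_i^k(x_i^k-\nu_kz_i)$$

forces $s_i^k<0$, and so $s_j^kz_j\ge\delta$. Hence $x_j^k\ge Tx_j^{k-1}$, for a fixed $T>1$, and $\nu_k\ge T\nu_{k-1}$. This contradicts boundedness. □

## 8. Multiplier methods (II)

Dual functions of smooth problems often have singular points, and our example can be realized in this way.

**Theorem 8.1.** *Let $P$ violate (3.2) at some point, and let the $\lambda_k$ satisfy assumption 4. There is a coercive convex $f_0:R^3\to R$, with Lipschitz gradient, for which method (3.1) fails on the problem*

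$$\text{minimize }f_0(u)\quad\text{subject to }u_1,u_2,u_3\le0.$$

*For an open set of initial multipliers, the $u^k$ are uniquely defined and their convex hull is at a positive distance from the feasible set.*

**Proof.** Let (3.2) fail at $\bar r$. Choose an open interval $I_0$ that contains $0$ and $\bar r$ and has compact closure in $I$. Define $\phi$ by $\phi(1)=0$ and $\phi'(P'(r))=r$ on $I_0$, continuing $\phi'$ along its tangent lines to all of $(0,\infty)$. Then $\phi''(1)=1/P''(0)$, and (2.1) fails at $\bar t=P'(\bar r)$.

In lemma 6.1 use the cycle of section 7, with $t=\bar t$. For large $N$ it violates (5.1), because

$$\phi'(\bar t)+N\phi'(\bar t^{-1/N})\to\phi'(\bar t)-\phi''(1)\log\bar t>0.$$

With $N$ large, $\epsilon$ small and $\theta$ near one, each entry of each $v^k$ is near $0$ or $\bar r$. By (6.8), we can then choose $\rho_0$ so small that, for every $x^0\in B_0$ and every $k\ge1$, the entries of $s^k$ lie in $I_0$ and $\langle s^k,(z,0)\rangle\ge\delta/2$.

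Let $f$ be the function of theorem 6.1, let $f^*$ be its conjugate, and put $f_0(u)=f^*(-u)$. Since $f$ is finite and strongly convex, $f_0$ is coercive and has a Lipschitz gradient. Put $u^k=s^k/\lambda_k=-\nabla f(x^k)$. Then

$$\nabla f_0(u^k)=-x^k,\qquad x_j^k=x_j^{k-1}P'(\lambda_ku_j^k).$$

So $u^k$ is the stationary point of the strictly convex function in (3.1), and $\{(u^k,x^k)\}$ is the sequence generated by that method. Finally, $\langle u^k,(z,0)\rangle\ge\delta/(2\overline\lambda)$ for all $k$, whereas $\langle u,(z,0)\rangle\le0$ for every feasible $u$. □

In particular, averaging the primal iterates does not repair the method.

## 9. Matrix distances (II)

The distances $d_B$ and $d_\alpha$ are smooth and homogeneous. They are convex in $X$, because $\log t$ and $t^\alpha$, for $0\le\alpha\le1$, are operator concave, while $t^\alpha$ is operator convex for $\alpha\in[-1,0]\cup[1,2]$ [4, chapter V].

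Take $m=\operatorname{tr}$. Let $\phi=\phi_\alpha$ for $d_\alpha$, and $\phi(t)=(\sqrt t-1)^2$ for $d_B$. Then

$$d(tY,Y)=\phi(t)\operatorname{tr}Y,\qquad d(X,Y)\ge\phi(\operatorname{tr}X/\operatorname{tr}Y)\operatorname{tr}Y.$$

The inequality follows from Jensen's inequality in (4.1), or, for $d_B$, from the Cauchy inequality for the trace norm of $X^{1/2}Y^{1/2}$. So assumption 3 holds.

**Theorem 9.1.** *Let $M\ge2$. Among $d_B$ and the $d_\alpha$, $-1\le\alpha\le2$, the order-dominated distances are exactly $d_0$ and $d_1$. Theorem 6.1 applies to all the others.*

**Proof.** The distance $d_1$ is the Bregman distance of $\operatorname{tr}X\log X$. Let $\mathcal L_X$ be the derivative of the matrix logarithm at $X$. It is self-adjoint, and it maps $X$ to the identity. Operator concavity gives

$$\nabla_1d_0(X,Y)=-\mathcal L_X(Y-X)\preceq\log X-\log Y,$$

so $d_0$ is order-dominated as well.

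Now let one of these distances satisfy (1.3). It is invariant under orthogonal conjugation, so we may average $h$ over the orthogonal group without changing its Hessian $G$. On diagonal matrices $d$ is the $\phi$-divergence. There, $h(X)-\phi''(1)\operatorname{tr}X\log X$ is a symmetric affine function of the entries. By invariance it is an affine function of $\operatorname{tr}X$ on all of $D$. Hence $d$ and $\phi''(1)d_1$ agree to second order at $X=Y$.

Take $Y=\operatorname{diag}(t,1,\dots,1)$, with $t\ne1$, and obtain $X$ by placing $\epsilon$ in positions $(1,2)$ and $(2,1)$. Only the leading $2\times2$ block contributes. Its eigenvalues change by $O(\epsilon^2)$, and its eigenvectors turn through the angle $\epsilon/(t-1)+o(\epsilon)$. From (4.1),

$$d_\alpha(X,Y)=\frac{\phi_\alpha(t)+t\phi_\alpha(1/t)}{(t-1)^2}\,\epsilon^2+o(\epsilon^2).$$

The numerator is $(t-1)\log t$ for $\alpha=1$. For $\alpha\ne0,1$ it is $(1-t^\alpha)(1-t^{1-\alpha})/(\alpha(1-\alpha))$, which has a different order of growth as $t\to\infty$.

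The identity $(\operatorname{tr}Z^{1/2})^2=\operatorname{tr}Z+2\sqrt{\det Z}$, for positive definite $2\times2$ matrices, gives $d_B(X,Y)=\epsilon^2/(t+1)+o(\epsilon^2)$. The coefficient $1/(t+1)$ is not a constant multiple of $(\log t)/(t-1)$. □

The Hellinger distance, which always succeeds for vectors, can therefore fail on three blocks of $2\times2$ matrices.

## 10. The SUMMA

Following [6], call $\{x^k\}\subseteq S$ a *SUMMA sequence* on $S$ if there are continuous $g_k:S\to[0,\infty)$ such that $G_k=f+g_k$ satisfies

$$G_k(x)-G_k(x^k)\ge g_{k+1}(x),\qquad x\in S.$$

As Chi, Zhou and Lange [8] observe, excluding a method from this class is difficult, because every choice of the $g_k$ has to be ruled out. For our distances the question can be decided.

**Corollary 10.1.** *Under assumptions 1–4, $d$ is order-dominated if and only if, for every $n$ and every real-valued strongly convex $f$, each proximal sequence is a SUMMA sequence on a dense subset of $K^n$.*

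**Proof.** By theorem 6.1 of [6], a SUMMA sequence on a dense subset of $K^n$ has $f(x^k)\to\min_{K^n}f$. Our theorem 6.2 then gives order-domination.

Conversely, let $d$ be order-dominated. Let $S$ be $D^n$, with the minimizer removed unless it is one of the iterates. Define

$$g_k(x)=\sum_{j\ge k}\max\{f(x^j)-f(x),0\}.$$

By theorem 5.1 this sum is finite on $S$. It is continuous there, being a lower semicontinuous convex function of the single variable $f(x)$. We have $G_k=\max\{f,f(x^k)\}+g_{k+1}$ and $g_{k+1}(x^k)=0$, and the required inequality follows. □

These $g_k$ depend on later iterates. They certify membership in the class but do not provide a way to compute $x^k$.

## 11. Related work

The sufficiency of (2.1) belongs to the theory of [10, 16], and we do not claim it as new. Condition (1.2) and the SUMMA2 class of Byrne and Lee [7] are also sufficient conditions. Since SUMMA2 implies convergence to the infimum, our examples lie outside that class too. We know of no earlier proof that (2.1) is necessary, or of the criterion (1.3) for general cones.

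The potential in lemma 5.1 is built as in Rockafellar's treatment of cyclic monotonicity [15, section 24]. The integrability argument there parallels that of Alvarez, Bolte and Brahic [1], who single out Hessian metrics through the existence of certain Lyapunov functions for gradient flows. The special position of the relative-entropy metric on matrices is known in information geometry [9]; theorem 9.1 draws from it the failure of an algorithm. The argument for differentiable $f$ in proposition 7.1 is of a kind familiar from affine scaling methods; see [18].

Bolte and Pauwels [5] use convex interpolation to construct many counterexamples, including Bregman iterations whose iterates do not converge. In theorem 6.1 the iterates do converge, and it is the limiting value that is wrong. Mascarenhas [11] found convergence to a nonoptimal vertex for the affine scaling algorithm with long steps.

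Ben-Tal and Zibulevsky [3] prove convergence for a broad class of penalties by letting the penalty parameters depend on the multipliers. Theorem 8.1 does not apply to that method. It shows that, when (3.2) fails, a common prescribed parameter satisfying assumption 4 is not enough. Our examples do not cover unbounded or adaptive step sizes, and they are not polyhedral. We do not know whether a $\phi$-divergence can fail in this way on a linear program.
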